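# Approximating Shortest Paths with Recourse under Independent Arc Costs

Claude

*Autonomous unpublished manuscript*

We study shortest path problems whose arc costs are independent, nonnegative, finitely supported random variables, revealed as nodes are visited. For directed networks with $m$ arcs, we prove that approximating the optimal expected cost within a factor $2^{m^{1-\epsilon}}$ is PSPACE-hard for every fixed $\epsilon>0$, even with zero-one costs. For undirected networks with $n$ nodes, we give a randomized polynomial-time policy within a factor $O(n\log\log n/\log n)$ of optimal. We also prove the conjecture that full information can be worth a factor $\Omega(n)$ in undirected networks.

## 1. INTRODUCTION

A vehicle on a road network often learns the condition of a road only on reaching it, and must then reconsider its route. Polychronopoulos and Tsitsiklis [9] formulated this as the stochastic shortest path problem with recourse. The case of independent arc costs, which they call the i-SSPPR, is also known as the stochastic Canadian traveller problem [8]. Earlier work on it is of three kinds:

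(a) *Exact solution.* Theorem 4 of [9] shows that the problem is #P-hard and solvable in polynomial space. Fried, Shimony, Benbassat, and Wenner [1] prove PSPACE-completeness, for directed and undirected networks. Their reduction has an exponentially small gap, and they leave hardness of approximation open.

(b) *Approximation.* For undirected networks, [9] gives a heuristic whose expected cost is at most $2n$ times that of a fully informed vehicle, and conjectures that a linear loss is unavoidable in this comparison. We know of no published sublinear guarantee, even relative to an optimal policy. For directed networks, [1] quotes only exponential guarantees.

(c) *Other settings.* Directed acyclic networks can be solved in polynomial time [6], whereas series-parallel networks are NP-hard [11]. Approximation algorithms for an explicit list of correlated scenarios are studied in [4].

Our main result strengthens the hardness theorems of [9] and [1] for directed networks. Suppose that all costs are 0 or 1, that every random cost is a fair coin, and that the vehicle can always finish the trip for a cost of at most 1. We show that distinguishing an optimal cost of at most $2^{-m^\alpha}$ from one of at least $1-2^{-m^\beta}$ is PSPACE-hard when $\alpha+\beta<1$, and takes polynomial time when $\alpha+\beta\ge1$. Here $\alpha$ and $\beta$ are fixed positive rationals. On these networks a factor $2^m$ is trivially achievable, while a factor $2^{m^{1-\epsilon}}$ is PSPACE-hard.

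For undirected networks, we prove the conjecture of [9]. We nevertheless improve the factor $2n$ to $O(n\log\log n/\log n)$, using a randomized polynomial-time policy that we compare directly with an optimal policy.

Several of our tools are borrowed. The algorithm combines the sparse sampling of [3] with node partitioning in the spirit of [2] and a standard doubling argument. The reduction starts from Shamir's theorem [10], written as a game against nature [7]. Random shortcuts to the destination, and clause nodes shared among literals, already occur in [1]. Amplification by composing networks, and the length-width argument that limits it, go back to Moore and Shannon [5].

Section 2 fixes the model. Section 3 develops the algorithm, and Section 4 proves the complexity results. Section 5 treats the value of information, and Section 6 discusses what remains open.

## 2. THE MODEL AND NOTATION

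A network has $n$ nodes, $m$ arcs, an origin $s$, and a destination $t$ that can be reached from every node. The arc costs are independent and do not change with time. Each takes finitely many nonnegative rational values, which are listed in the input with their rational probabilities.

On visiting a node, the vehicle learns the costs of the arcs leaving it. In an undirected network these are all incident arcs, and an arc costs the same in both directions. The trip ends at $t$.

A *policy* selects each move from the information gathered so far. We write $C_{OPT}$ for the least expected cost of a policy. It is attained by a deterministic policy. We write $C_{FI}$ for the expected length of a shortest path from $s$ to $t$.

A possibly randomized policy is *efficient* if its total computation on every trip, including preprocessing, is polynomial in the input size.

## 3. A SAMPLING ALGORITHM FOR UNDIRECTED NETWORKS

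The idea is to group the vehicle's moves into a few coarse actions, so that planning involves a short horizon and few alternatives. Fix an integer $H\ge2$, and partition the nodes arbitrarily into $H^2$ classes of at most $\lceil n/H^2\rceil$ nodes each.

### 3.1. A Single Phase

A phase has a radius $\rho>0$ and begins at $s$. Call an arc *short* if its realized cost is at most $\rho/H$, and call the connected components formed by short arcs *clusters*. The vehicle maintains the set $X$ of nodes visited in the current phase. It first explores the cluster of $s$ by depth-first search and returns to $s$.

It then performs $H$ *actions*, each specified by a class. An action lists the nodes $v\notin X$ of that class that can be reached from $s$ by a path of length at most $\rho$ whose other nodes all lie in $X$. For each listed node that has not meanwhile joined $X$, the vehicle walks there along such a path, explores its cluster, and walks back.

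Between actions, $X$ is a union of clusters. The depth-first searches cost at most $2n\rho/H$ in total. There are at most $n/H+H$ round trips, each costing at most $2\rho$. A phase therefore costs at most $\Gamma\rho$, where

$$\Gamma=4n/H+2H. \tag{1}$$

Fix a deterministic optimal policy $\mu$, and let $L$ be its cost as a function of the realization. We claim that the actions can be chosen, from the available information, so that the phase reaches $t$ whenever $L\le\rho$.

Simulate $\mu$ from $s$ for as long as it stays in $X$. Every cost that it consults is known. Suppose that it is about to enter a node $v\notin X$, with accumulated cost at most $\rho$ including this move. Choose the class of $v$, which puts $v$ in $X$, and resume the simulation. The arc leading to $v$ was not short, because $X$ is a union of clusters. If $L\le\rho$, the policy traverses fewer than $H$ such arcs, so $H$ actions suffice. This proves the claim.

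### 3.2. Choosing the Actions

Treat the costs seen in earlier phases as constants. The phase is then a Markov decision problem with horizon $H$ and $H^2$ actions. Its state $\sigma$ consists of $X$ and the costs of the arcs incident to $X$. The terminal reward is 1 if $t$ has been reached and 0 otherwise. A transition can be simulated in polynomial time by sampling the unseen costs.

Let $V_h(\sigma)$ be the optimal value with $h$ actions remaining. Following [3], we estimate it recursively. Let $\hat V_0$ be the terminal reward. For an action $c$, let $\hat Q_h(\sigma,c)$ be the average of $r=16H^4$ independent evaluations of $\hat V_{h-1}$, at independently sampled successor states. Put $\hat V_h(\sigma)=\max_c\hat Q_h(\sigma,c)$. At each step the vehicle computes fresh estimates and takes a maximizing action $\hat c$.

Let $\bar V_h$ and $\bar Q_h$ be the means of these estimates. Jensen's inequality and induction give $\bar V_h\ge V_h$. Each $\hat Q_h(\sigma,c)$ has variance at most $1/(4r)$, so

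$$E\max_c\big|\hat Q_h(\sigma,c)-\bar Q_h(\sigma,c)\big|\le\sqrt{\frac{H^2}{4r}}=\frac1{8H}.$$

Hence

$$\bar V_h(\sigma)=E\,\hat Q_h(\sigma,\hat c)\le E\,\bar V_{h-1}(\sigma')+\frac1{8H},$$

where $\sigma'$ is the state actually reached under $\hat c$. Iterating this inequality shows that the vehicle's success probability is at least $V_H-1/8$.

Each decision requires $O((16H^6)^H)$ simulated transitions. We may draw the samples from fair bits, with enough precision that the success probability changes by at most a further $1/8$. Together with the claim of Section 3.1, this gives

$$\Pr(\text{the phase fails}\mid\mathcal F)\le\Pr(L>\rho\mid\mathcal F)+\tfrac14, \tag{2}$$

where $\mathcal F$ is the history before the phase.

### 3.3. The Sequence of Phases

The vehicle first explores, at no cost, everything that can be reached along zero-cost arcs. It then runs phases with radii $\rho_j=2^j\rho_0$, for $j=0,1,\ldots$, where $\rho_0$ is the least positive cost value in the input. Once $\rho_j/H$ exceeds every cost value, all arcs are short and the phase must succeed. The number of phases is thus polynomial in the input size and $\log H$.

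Let $u_j$ be the probability that phase $j$ is started, and put $u_{-1}=0$ and $\rho_{-1}=\rho_0/2$. Phase 0 is started only if $L\ge\rho_0$. With (2), this yields

$$u_j\le\Pr(L>\rho_{j-1})+u_{j-1}/4,\qquad j\ge0.$$

The radii $\rho_j$ with $\rho_{j-1}<L$ add up to at most $4L$. Therefore

$$\sum_j\rho_ju_j\le4E[L]+\frac12\sum_j\rho_ju_j,$$

and $\sum_j\rho_ju_j\le8C_{OPT}$. By (1), the expected cost of the trip is at most $8\Gamma C_{OPT}$. We have proved the following.

**Theorem 1.** *For every integer $H\ge2$, the undirected i-SSPPR has a randomized policy with expected cost at most $(32n/H+16H)\,C_{OPT}$, whose total computation is $H^{O(H)}$ times a polynomial in the input size. In particular, there is an efficient policy with expected cost $O(n\log\log n/\log n)\,C_{OPT}$.*

The last statement follows by taking $H=\lceil\log n/\log\log n\rceil$ for large $n$.

**Remarks:**

1. Taking $H=\lceil\sqrt n\,\rceil$ gives a factor $O(\sqrt n)$, in time $2^{O(\sqrt n\log n)}$ times a polynomial.
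2. The heuristic of [9], which assumes the lowest possible value for every unseen cost, can really lose a linear factor. Join $s$ to $t$ at cost 2, and to each other node at cost 1. Join each other node to $t$ at cost 0 with probability $1/n^2$, and at cost 4 otherwise. With probability at least $1-1/n$ the heuristic visits every node, although $C_{OPT}\le2$.

## 4. COMPLEXITY RESULTS FOR DIRECTED NETWORKS

Call a directed network *binary* if it has two properties:

- Each arc cost is the constant 0, the constant 1, or equally likely to be 0 and 1. An arc of the last kind is *fair*.
- Every node has a *fallback*: a path to $t$ made of constant-cost arcs, with total cost at most 1.

An arc is *open* if its realized cost is 0, and *sure* if it is always open. Let $q(G)$ be the largest probability with which a policy reaches $t$ using only open arcs. In a binary network,

$$C_{OPT}=1-q(G). \tag{3}$$

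Indeed, every other trip costs at least 1, and a vehicle that gives up can use the fallback.

The quantity $q(G)$ makes sense for any network whose arcs are open independently with given probabilities. When discussing it, we let the vehicle move only along open arcs and give up whenever it likes.

For fixed positive rationals $\alpha$ and $\beta$, the problem GAP$(\alpha,\beta)$ is the following.

INSTANCE: A binary network with $m$ arcs, for which either $C_{OPT}\le2^{-m^\alpha}$ or $C_{OPT}\ge1-2^{-m^\beta}$.

QUESTION: Does the first alternative hold?

**Theorem 2.** *(a) If $\alpha+\beta<1$, then GAP$(\alpha,\beta)$ is PSPACE-hard. (b) If $\alpha+\beta\ge1$, then GAP$(\alpha,\beta)$ can be solved in polynomial time.*

*Proof of (b).* Ignore the arcs of constant cost 1. Give length 1 to fair arcs and length 0 to sure arcs, and let $\ell$ be the distance from $s$ to $t$. If $\ell=0$ or $\ell=\infty$, then $C_{OPT}$ is 0 or 1, respectively.

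Otherwise, following a shortest path shows that $q(G)\ge2^{-\ell}$. For each $0\le j<\ell$, the arcs from distance $j$ to distance $j+1$ are fair and separate $s$ from $t$. These $\ell$ cuts are disjoint. There are fewer than $m$ fair arcs, since $s$ has a fallback, so some cut has fewer than $m/\ell$ arcs. The vehicle fails when none of them is open. Thus

$$2^{-m/\ell}<C_{OPT}\le1-2^{-\ell}.$$

If $\ell<m^\beta$, the second alternative is impossible. If $\ell\ge m^\beta$, then $m/\ell\le m^\alpha$ and the first alternative is impossible. ■

We prove part (a) by first creating an inverse polynomial gap and then widening it.

### 4.1. An Inverse Polynomial Gap

A *stochastic formula* is a formula in conjunctive normal form whose variables $x_1,\ldots,x_T$ are each marked existential or random. The variables are assigned in order. A player who knows the earlier values assigns the existential ones, and fair coins assign the random ones. The formula is *good* if the player can satisfy it with probability 1. It is *bad* if no strategy satisfies it with probability above $1/2$.

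Distinguishing good formulas from bad ones is PSPACE-hard. This is a restatement of [10], which gives every language in PSPACE a polynomial-time interactive proof with public coins, perfect completeness, and soundness error at most $1/2$. The prover's bits become existential variables and the verifier's coins become random variables. The final deterministic test is written as clauses, with auxiliary existential variables placed last.

**Lemma 1.** *Given a stochastic formula with $T\ge1$ variables and $J\ge1$ clauses, let $N=T+J$. One can construct in polynomial time rationals $p\in(0,1)$ and $\delta\ge N^{-O(1)}$, and a network $G$ of size $N^{O(1)}$ with only sure and fair arcs, such that $q(G)\ge p+\delta$ if the formula is good and $q(G)\le p-\delta$ if it is bad. No arc leaves the destination of $G$.*

*Proof.* We begin by relaxing the game. When the coin for a random variable shows heads, the player may set the variable either way. When it shows tails, the variable must be false. The *score* is the number of satisfied clauses plus the number of true random variables. Let $S^*$ be $J$ plus half the number of random variables.

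A good formula allows an expected score of $S^*$. In general, the score is at most $J$ plus the number of heads. Equality requires the player to obey every coin and satisfy every clause. For a bad formula this has probability at most $1/2$, so the expected score is at most $S^*-1/2$.

*The network.* Put

$$\gamma=\frac1{16N^2},\qquad\eta=\frac{\gamma^2}{4N}.$$

There are *junctions* $s=v_1,\ldots,v_{T+1}$ and a destination $t$. Each literal $\lambda$ has a *gate* $g_\lambda$ and a *hub* $h_\lambda$. There is a *ticket* node for each clause and for each random variable, so there are at most $N$ tickets.

Let $Z_\lambda$ consist of the tickets of the clauses containing $\lambda$, together with the ticket of $x_i$ if $\lambda=x_i$ and $x_i$ is random. The score of an assignment is then the size of the union of $Z_\lambda$ over its true literals. The arcs are as follows, where $1\le i\le T$ and $\lambda\in\{x_i,\bar x_i\}$.

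| Arc | Probability of being open |
|---|---|
| $(v_i,g_\lambda)$ | $1/2$ if $\lambda=x_i$ and $x_i$ is random; otherwise 1 |
| $(g_\lambda,h_\lambda)$ | $1-\gamma$ |
| $(h_\lambda,v_{i+1})$ | 1 |
| $(h_\lambda,z)$ and $(z,g_\lambda)$, for $z\in Z_\lambda$ | 1 |
| $(z,t)$, for each ticket $z$ | $\eta$ |
| $(v_i,t)$ | $\gamma/(1+\gamma)$ |
| $(v_{T+1},t)$ | $1/2$ |

The arcs of the first row with probability $1/2$ play the role of the coins. We may assume that the vehicle takes an open arc to $t$ as soon as it sees one. A gate whose outgoing arc is not open is a dead end. A gate whose arc has been seen to be open is *passed*.

The intended route passes one gate per variable and inspects the corresponding tickets, returning from each through that gate. Shared tickets also lead to other gates, and we must show that entering a new gate in this way is never worthwhile.

*A potential.* Define the vehicle's *credit* by

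$$k=1+(\text{number of gates passed})-(\text{number of junctions visited}).$$

A junction $v_{i+1}$ can be entered only after a gate of $x_i$ has been passed. Hence $k\ge0$ always, and $k\ge1$ just before a new junction is entered. Put

$$W_k=1-\tfrac12(1+\gamma)^{1-k},$$

so that $W_1=1/2$ and $W_k$ increases with $k$. Direct calculation gives

$$\frac{\gamma}{1+\gamma}+\frac{W_{k-1}}{1+\gamma}=W_k,\qquad(1-\gamma)W_{k+1}=W_k-\gamma(2W_{k+1}-1). \tag{4}$$

Let the *potential* be $W_k$ during the trip, 1 after success, and 0 after failure. Apart from giving up, it changes only at first visits. With $k$ the credit just before the visit, its expected change is:

- zero at $v_1,\ldots,v_T$, by (4);
- $1/2-W_k\le0$ at $v_{T+1}$;
- $-\gamma(2W_{k+1}-1)\le0$ at a gate, by (4), which is zero for $k=0$ and equals $-\gamma^2/(1+\gamma)$ for $k=1$;
- $\eta(1-W_k)$ at a ticket.

If all unseen ticket arcs to $t$ were closed, the potential would be a supermartingale. The probability that one of them is open is at most $N\eta$. Consequently, after any history, the conditional probability of success is at most the current potential plus $N\eta$.

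*The form of an optimal policy.* Consider a deterministic policy attaining the largest success probability. We show by induction that, unless the trip ends earlier, it passes exactly one gate of each of $x_1,\ldots,x_{i-1}$, and visits no other gate, before its first visit to $v_i$.

Suppose that this holds for some $i\le T$. At $v_i$ the credit is 0. If the trip does not end there, the vehicle enters an available gate of $x_i$, since giving up is worse. Once that gate is passed, the credit is 1.

The vehicle may now wander among visited nodes and inspect tickets. From every visited node there is a known open path to $v_{i+1}$: a ticket leads back to a passed gate, and the passed gates link the junctions in order. Going to $v_{i+1}$, choosing negative literals from then on, and ignoring the tickets succeeds with probability exactly $1/2$, by (4). Entering another new gate before $v_{i+1}$ succeeds with probability at most

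$$\frac12-\frac{\gamma^2}{1+\gamma}+N\eta<\frac12.$$

The optimal policy therefore neither enters such a gate nor gives up. This completes the induction.

For any policy of this form, new gates are entered with credit 0, and new junctions and tickets with credit 1. The expected potential changes only at tickets, by $\eta/2$ each. Its success probability is therefore exactly

$$\frac12+\frac\eta2\,E[\text{number of tickets visited}]. \tag{5}$$

*The gap.* As long as the trip continues, every observation other than the coins is predetermined. The optimal policy thus defines a strategy in the relaxed game, and the number of tickets it visits is at most the score. For a bad formula, the expectation in (5) is at most $S^*-1/2$.

For a good formula, follow a winning strategy and inspect all tickets of each chosen literal. Given the coins, the trip ends before $v_{T+1}$ with probability at most $2N\gamma+N\eta$. Since the score is at most $N$, the expectation in (5) is at least

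$$S^*-N(2N\gamma+N\eta)\ge S^*-\tfrac14.$$

Put $p=\frac12+\frac\eta2(S^*-\frac38)$ and $\delta=\eta/32$. The optimal success probability is at least $p+2\delta$ for a good formula and at most $p-2\delta$ for a bad one.

*Fair arcs.* At most $6N$ arcs are random. Round each of their probabilities to a binary fraction $0.b_1\ldots b_d$, with error at most $\delta/(6N)$ and $d=O(\log N)$. This changes the success probability of every policy by at most $\delta$.

Replace each such arc $(v,w)$ by new nodes $y_1,\ldots,y_{d+1}$, a sure arc $(v,y_1)$, and sure arcs $(y_j,v)$ for all $j$. If $b_j=0$, add a fair arc $(y_j,y_{j+1})$. If $b_j=1$, add a sure arc $(y_j,y_{j+1})$ and a fair arc $(y_j,w)$.

The new nodes provide an open route to $w$ with probability $0.b_1\ldots b_d$. They can be entered only from $v$, and the vehicle can inspect them and return to $v$ without risk. The replacement therefore preserves the optimal success probability. ■

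### 4.2. Widening the Gap

Let $G$ be a network with no arc leaving its destination. For positive integers $A$ and $B$, we build a network $G[A,B]$ from independent copies $G_{ij}$, where $0\le i<A$ and $0\le j<B$:

- The origin is that of $G_{00}$.
- A sure arc leads from the destination of $G_{ij}$ to the origin of $G_{i+1,j}$, or to a new overall destination if $i+1=A$.
- If $j+1<B$, sure arcs lead from all other nodes of $G_{ij}$ to the origin of $G_{i,j+1}$.

The number of nodes and arcs grows by a factor of at most $3AB$.

**Lemma 2.** *The value $q(G[A,B])$ is the probability of at least $A$ successes in $A+B-1$ independent trials with success probability $q(G)$.*

*Proof.* Let $F_{ij}$ be the probability that $A-i$ successes occur before $B-j$ failures, with $F_{Aj}=1$ and $F_{iB}=0$. Then $F_{i+1,j}\ge F_{i,j+1}$.

We show by backward induction that $F_{ij}$ is the optimal success probability on entering $G_{ij}$. A copy cannot be reentered, and observations made in it say nothing about other copies. A policy that reaches the destination of $G_{ij}$ with probability $q'$ thus obtains at most

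$$q'F_{i+1,j}+(1-q')F_{i,j+1}.$$

This is maximized by $q'=q(G)$, where it equals $F_{ij}$. The value is attained by playing optimally in $G_{ij}$ and moving to $G_{i,j+1}$, when it exists, instead of giving up. Finally, $F_{00}$ is the stated probability. ■

*Proof of Theorem 2(a).* Take $G$, $p$, and $\delta$ from Lemma 1, and let $a$ and $b$ be positive integers to be chosen below. Put

$$\xi=\frac1{2(a+b)},\qquad\nu=\lceil\delta^{-2}\rceil\,\lceil\log_2(1/\xi)\rceil,\qquad A=\lceil p\nu\rceil,$$

and let $G'=G[A,\nu+1-A]$. Hoeffding's inequality bounds each relevant binomial tail by $e^{-2\nu\delta^2}\le\xi$. By Lemma 2, $q(G')\ge1-\xi$ for a good formula and $q(G')\le\xi$ for a bad one.

Now let $G''=G'[b,a]$. For a good formula, failure requires at least $a$ failures in $a+b-1$ trials, so

$$1-q(G'')\le\binom{a+b-1}{a}\xi^a\le2^{-a}.$$

In the same way, $q(G'')\le2^{-b}$ for a bad formula.

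Give cost 0 to open arcs and cost 1 to the others. Add a node $f$, an arc $(f,t)$ of constant cost 1, and a sure arc to $f$ from every old node except $t$. The result is a binary network with the same value of $q$. By (3), its optimal cost is at most $2^{-a}$ for a good formula and at least $1-2^{-b}$ for a bad one. Its number of arcs satisfies

$$m\le ab\,\log^2(2a+2b)\,N^{O(1)}.$$

Choose $M=N^\kappa$, $a=\lceil M^\alpha\rceil$, and $b=\lceil M^\beta\rceil$. Since $\alpha+\beta<1$, a sufficiently large constant $\kappa$ ensures $m\le M$. Then $a\ge m^\alpha$ and $b\ge m^\beta$, and the whole construction takes polynomial time. ■

**Corollary 1.** *Fix $0<\epsilon<1/2$. For binary directed networks:*

*(a) It is PSPACE-hard to approximate $C_{OPT}$ within a factor $2^{m^{1-\epsilon}}$, or within an additive error $1/2-\epsilon$.*

*(b) Unless PSPACE = BPP, no efficient policy guarantees an expected cost of at most $2^{m^{1-\epsilon}}C_{OPT}$, and none guarantees at most $C_{OPT}+1-\epsilon$.*

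*Proof.* We may take $\epsilon$ rational. Apply Theorem 2(a) with $\alpha=1-\epsilon/2$ and $\beta=\epsilon/4$. Instances with bounded $m$ can be solved directly, and for large $m$ either estimate in (a) separates the two alternatives.

For (b), run the policy on a sampled realization. Under the first alternative, Markov's inequality shows that either guarantee makes the trip free with probability at least $\epsilon-o(1)$. Under the second, (3) shows that it is free with probability at most $2^{-m^\beta}$. A constant number of runs distinguishes the two cases. ■

**Remarks:**

1. Trivial methods nearly match these bounds. The estimate $1/2$ has additive error at most $1/2$, and the fallback costs at most 1. If there is a path of sure arcs from $s$ to $t$, then $C_{OPT}=0$. Otherwise $C_{OPT}\ge2^{-m}$, and the fallback is within a factor $2^m$ of optimal.
2. The multiplicative statement in Corollary 1(a) also holds with positive integer costs, as used in the recognition problem of [9]. In our construction, replace the costs 0 and 1 by 1 and $2^a$. A policy attaining $q$ needs fewer than $n$ moves between consecutive first visits, so the new optimum lies between $2^a(1-q)$ and $2^a(1-q)+n^2$. It is at most $n^2+1$ for a good formula and at least $2^{a-1}$ for a bad one, where $n\le m+1$.

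## 5. A BOUND ON THE VALUE OF INFORMATION

Section 6.3 of [9] shows that $C_{OPT}\le2n\,C_{FI}$ for the undirected i-SSPPR, and conjectures that the order of this bound is correct. We now confirm this. It follows that no sublinear guarantee such as Theorem 1 can be obtained by comparison with $C_{FI}$.

**Theorem 3.** *For every $n\ge8$, there is an undirected instance with $n$ nodes and independent costs, each taking at most two values, for which $C_{FI}>0$ and $C_{OPT}\ge(n/32)\,C_{FI}$.*

*Proof.* Let $k=4^r$ be the largest power of 4 with $2k\le n$, so that $k>n/8$ and $r\ge1$. For $j=0,\ldots,r$, create a group of $k/2^j$ nodes. Join each node of group $j$ to $s$ at cost $4^j$. Join it to $t$ by an arc that costs 0 with probability $4^j/k$, and costs $k$ otherwise. This uses $2k-2^r+2\le n$ nodes. Attach any remaining nodes to $t$ alone.

Call a node of a group *lucky* if its arc to $t$ costs 0. Group $j$ contains no lucky node with probability at most $e^{-2^j}$, and every node of group $r$ is lucky. The shortest path has length at least 1, and at most $4^j$ for the first group $j$ that contains a lucky node. Hence

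$$1\le C_{FI}\le\sum_{j\ge0}4^je^{-(2^j-1)}<4.$$

Now consider any policy. A first visit to a node of group $j$ costs $4^j$ and finds it lucky with conditional probability $4^j/k$. The expected cost of first visits to these nodes is therefore $k$ times the expected number of lucky nodes found. This is at least $k\pi$, where $\pi$ is the probability of finding one.

If none is found, the last arc of the trip costs a further $k$. Thus $C_{OPT}\ge k\pi+k(1-\pi)=k$, and $C_{OPT}/C_{FI}\ge k/4\ge n/32$. ■

## 6. EXTENSIONS AND CONCLUSIONS

The algorithm of Section 3 uses independence only to sample the unseen costs. Its guarantee extends to dependent costs with the same finite supports, provided that they can be sampled efficiently given the observations.

For directed networks, Theorem 2 identifies exactly which of the problems GAP$(\alpha,\beta)$ are tractable, assuming P $\ne$ PSPACE. It does not decide whether a factor $2^{o(m)}$ can be achieved on binary networks.

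Directed and undirected networks are equally hard to solve exactly [1], but they differ greatly in how good an efficient policy can be, unless PSPACE = BPP. The reason is visible in Lemma 2, which depends on the vehicle being unable to return to a copy that it has left. Our hardness proof accordingly says nothing about undirected networks. For those, Theorem 1 improves the linear guarantee by only a nearly logarithmic factor, and we leave open whether an efficient policy can achieve $n^{1-c}$ for some $c>0$.

## REFERENCES

[1] D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner, Complexity of Canadian traveler problem variants. *Theor. Comput. Sci.* **487** (2013) 1–16.

[2] M. M. Halldórsson, Approximations of weighted independent set and hereditary subset problems. *J. Graph Algorithms Appl.* **4**(1) (2000) 1–16.

[3] M. Kearns, Y. Mansour, and A. Y. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* **49** (2002) 193–208.

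[4] Z. W. Lim, D. Hsu, and W. S. Lee, Shortest path under uncertainty: Exploration versus exploitation. *Proc. UAI* (2017).

[5] E. F. Moore and C. E. Shannon, Reliable circuits using less reliable relays. *J. Franklin Inst.* **262** (1956) 191–208, 281–297.

[6] E. Nikolova and D. R. Karger, Route planning under uncertainty: The Canadian traveller problem. *Proc. AAAI* (2008) 969–974.

[7] C. H. Papadimitriou, Games against nature. *J. Comput. Syst. Sci.* **31** (1985) 288–301.

[8] C. H. Papadimitriou and M. Yannakakis, Shortest paths without a map. *Theor. Comput. Sci.* **84** (1991) 127–150.

[9] G. H. Polychronopoulos and J. N. Tsitsiklis, Stochastic shortest path problems with recourse. *Networks* **27** (1996) 133–143.

[10] A. Shamir, IP = PSPACE. *J. ACM* **39** (1992) 869–877.

[11] M. van Ee and R. Sitters, Approximation and complexity of multi-target graph search and the Canadian traveler problem. *Theor. Comput. Sci.* **732** (2018) 14–25.
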